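# A Transition at Unit Gain in Cascaded Networks of Sigmoid Units

Claude

*Autonomous unpublished manuscript*

Cascades of analytic sigmoid units with a common positive connecting weight and bounded input terms are considered. It is proved that they can all be approximated uniformly by two-layer threshold networks of polynomial size if and only if the gain of a unit is less than one. Furthermore, at every gain greater than one, finitely many kinds of unit suffice to compute any Boolean formula by a cascade of polynomial length, even under inverse-polynomial noise. Thus evaluating a single tanh neuron with a fixed self-weight $c>1$, over a suitable finite alphabet, is hard for $\mathrm{NC}^1$ under nonuniform projections.

## I. INTRODUCTION

The replacement of serial networks by parallel ones has been investigated in several settings. Takiyama (1980) showed that a cascade of $K$ threshold logic units (TLU) has the same discriminant regions as a two-layer network of $2K$ units. Such cascades are linear decision lists, and they need exponential length for some simple functions (Turán and Vatan, 1997; Chattopadhyay *et al.*, 2019). In networks of fixed depth and polynomial size, with polynomial weights and inverse-polynomial margin, sigmoid units are no stronger than TLUs (Maass *et al.*, 1991). It is therefore natural to ask whether a cascade of sigmoid units can also be made shallow.

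The same question arises for recurrent networks, since a cascade is one neuron unrolled in time. Networks with several interacting state variables can carry out general computations (Siegelmann and Sontag, 1995; Merrill *et al.*, 2026). Independent scalar recurrences are used because they are easier to evaluate in parallel (Danieli *et al.*, 2025), and the known results suggest that they are weak. Linear ones have threshold networks of constant depth at logarithmic precision (Merrill *et al.*, 2024). Acyclic networks of tanh neurons with positive self-weights recognize only the star-free languages among the regular ones (Knorozova and Ronca, 2023). For contracting nonlinear recurrences, Gonzalez *et al.* (2025) obtained parallel time $O(\log^2K)$.

In this paper the answer is shown to depend on the gain $\gamma$, the largest slope of the map from one unit to the next. The sigmoid is assumed analytic and the input terms bounded.

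1. If $\gamma<1$, two layers with $(1/\varepsilon)^{O(1)}$ TLUs approximate the cascade uniformly within $\varepsilon$, whatever its length.
2. If $\gamma=1$, such an approximation may require $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ TLUs, for a cascade of length $(1/\varepsilon)^{O(1)}$.
3. If $\gamma>1$, cascades of polynomial length compute every Boolean formula, with a constant output margin and under inverse-polynomial noise.

The third statement is the main result. It excludes any polynomial transformation to a fixed number of layers, unless the nonuniform classes $\mathrm{TC}^0$ and $\mathrm{NC}^1$ coincide. The reason is that, on a small scale, a long cascade imitates fractional linear maps, and these form a nonsolvable group.

Evaluating formulas by commutators is due to Barrington (1989). It has been carried over to matrix groups (Ben-Or and Cleve, 1992; Ablayev *et al.*, 2002) and to piecewise linear maps of an interval (Bartholdi *et al.*, 2020). The additional difficulties here are that the inverse of a unit is not available, only finitely many kinds of unit may be used, and the signal cannot pass through a pole.

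## II. THE CASCADED NETWORK OF SIGMOID UNITS

By a *sigmoid* we mean a bounded real analytic function $\sigma$ on the real line, with $\sigma'>0$ and $\sigma'(z)\to0$ as $|z|\to\infty$. Examples are tanh, arctan, and the logistic and error functions. Let $c>0$ be the connecting weight, and put

$$F=c\sigma,\qquad \gamma=\max_zF'(z). \tag{1}$$

We call $\gamma$ the *gain*. For tanh it equals $c$.

Let the input be $x\in[0,1]^n$. The $j$th unit has an affine input term $u_j(x)=b_j\cdot x+b_{j0}$, called its *drive*. With the units numbered in the order of evaluation, the weighted sums are

$$g_1=u_1,\qquad g_j=u_j+F(g_{j-1}),\quad j=2,\dots,K, \tag{2}$$

and the discriminant function is $g=g_K$. The drives are *bounded by* $B$ if $|u_j|\le B$ on the cube for all $j$.

A two-layer network with $L$ TLUs in its first layer realizes

$$\tilde g(x)=d_0+\sum_{m=1}^Ld_m\Theta[a_m\cdot x+a_{m0}], \tag{3}$$

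where $\Theta[p]$ is $1$ for $p>0$ and $-1$ otherwise. Its weights are unrestricted. Since the boundary $g=0$ is in general curved, exact equivalence is impossible. We call the two networks *$\varepsilon$-equivalent* if $|g-\tilde g|\le\varepsilon$ on the cube.

Constants depend only on $\sigma$ and $c$, and in Section III also on $B$. The letter $C$ denotes such a constant, not always the same one.

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation, and let $\Delta(\nu)$ be the supremum of $|\nu(H)|$ over closed half-spaces $H$. The following lemma is a form of the discriminator argument of Hajnal *et al.* (1993).

LEMMA 1. *Let $\nu$ have total mass zero and be supported in the open cube. If* (3) *is $\varepsilon$-equivalent to* (2), *then*

$$\Big|\int g\,d\nu\Big|\le\varepsilon\big(\|\nu\|+2L\,\Delta(\nu)\big). \tag{4}$$

*Proof.* Choose a direction $e$ parallel to none of the hyperplanes in (3), and put $g^*(x)=\lim_{t\downarrow0}\tilde g(x+te)$. Since $g$ is continuous, $|g-g^*|\le\varepsilon$ in the open cube.

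Collecting units with the same hyperplane, we may write $g^*$ there as a constant plus at most $L$ terms $d_H1_H$. Here $H$ is a closed half-space into which $e$ points, and the boundaries are distinct and meet the open cube. At a point of the open cube lying on the boundary of $H$ and on no other, $g^*$ jumps by $d_H$. Hence $|d_H|\le2\varepsilon$, and integration gives (4). ∎

## III. A TRANSFORMATION TO THE TWO-LAYER NETWORK FOR GAIN LESS THAN ONE

Systems with fading memory can be approximated by polynomials (Boyd and Chua, 1985). In the present case both the number of variables and the degree are logarithmic, which leaves only polynomially many terms.

THEOREM 1. *Let $\gamma<1$ and $0<\varepsilon\le1/2$. Every cascade with drives bounded by $B$ has an $\varepsilon$-equivalent two-layer network with $L\le\varepsilon^{-C}$, where $C$ is independent of $K$ and $n$.*

*Proof.* Discarding all but the last $m$ units changes $g$ by at most $\gamma^{m-1}\sup|F|$. With an error $\varepsilon/3$ we may therefore suppose that there are $m=O(\log(1/\varepsilon))$ units. Regard $g$ as a function of the variables $w_j=u_j/B\in[-1,1]$.

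All weighted sums lie in a fixed compact interval. Choose $r>0$ and $\gamma'<1$ such that $F$ is holomorphic, with $|F'|\le\gamma'$, within distance $r$ of that interval. If every drive is displaced by a complex number of modulus at most $(1-\gamma')r$, then by induction every $g_j$ is displaced by at most $r$.

Thus $g$ is holomorphic, and bounded by a constant $M$, on a product of $m$ ellipses with foci $\pm1$ and sum of semiaxes $\beta>1$. Neither $M$ nor $\beta$ depends on $m$. Cauchy's formula in each variable gives the Chebyshev expansion

$$g=\sum_k\alpha_k\prod_{j=1}^mT_{k_j}(w_j),\qquad|\alpha_k|\le2^mM\beta^{-|k|}, \tag{5}$$

where $|k|=\sum_jk_j$. The terms with $|k|>N$ contribute at most

$$2^mM\beta^{-N/2}(1-\beta^{-1/2})^{-m},$$

which is below $\varepsilon/3$ for some $N=O(\log(1/\varepsilon))$.

The remaining polynomial has at most $2^{m+N}$ monomials. The absolute coefficients of $T_j$ sum to at most $3^j$, so those of this polynomial sum to $2^{O(m+N)}$. To each monomial of degree $j\ge1$ apply the identity

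$$w_{i_1}\cdots w_{i_j}=\frac{j^j}{j!\,2^j}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Big(\frac{s_1w_{i_1}+\dots+s_jw_{i_j}}j\Big)^j. \tag{6}$$

Since $j^j/j!\le e^j$, we obtain $\varepsilon^{-O(1)}$ terms $\alpha\,\ell(x)^j$. In each of them $\ell$ is affine, $|\ell|\le1$ on the cube, and $j\le N$. The sum $A$ of the numbers $|\alpha|$ is at most $\varepsilon^{-O(1)}$.

On $[-1,1]$ the function $t^j$ is within $\eta$ of a step function with at most $2j/\eta$ jumps, and each jump requires one TLU. Taking $\eta=\varepsilon/(3A)$ proves the theorem. ∎

## IV. THE CASCADED NETWORK OF UNIT GAIN

At unit gain a long run of units transmits small signals and saturates on larger ones. This lets the cascade test whether its input lies close to a product of curves. Half-spaces correlate poorly with such a set, as we show by a Fourier argument in the spirit of Eldan and Shamir (2016).

Fix a compact interval $J$, of positive length, on which $F''\ne0$. Let $\pi_e$ be the distribution of the point $(\xi,F(\xi)-e)$ for $\xi$ uniform in $J$. For $\theta,\tau>0$ and $k\ge1$, consider the measure

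$$\nu=(\delta_\theta-\delta_0)\otimes(\pi_0-\pi_\tau)^{\otimes k} \tag{7}$$

on $R^{2k+1}$, where $\delta_y$ is the unit mass at $y$.

LEMMA 2. *It holds that $\Delta(\nu)\le(C\tau^{1/2})^k$.*

*Proof.* Since $F''\ne0$ on $J$, van der Corput's lemma gives $|\hat\pi_0(\omega)|\le C|\omega|^{-1/2}$ for $\omega\in R^2$ (Stein, 1993, Chap. VIII). Hence the Fourier transform $\psi$ of $\pi_0-\pi_\tau$ satisfies

$$|\psi(\omega)|\le C\min(1,\tau|\omega|)\,|\omega|^{-1/2}.$$

It follows that, for every $\omega$,

$$|\psi(\omega)|\le C\tau^{1/2},\qquad\int_{-\infty}^\infty|\psi(s\omega)|\frac{ds}{|s|}\le C\tau^{1/2}. \tag{8}$$

For any vector $a$, the function $t\mapsto\nu\{a\cdot x\ge t\}$ is left continuous and has compact support. Its Fourier transform has modulus $|\hat\nu(sa)|/|s|$. Now $\hat\nu$ is a product of $k$ factors $\psi$ and one factor bounded by $2$. Apply the second inequality of (8) to one factor $\psi$ and the first to the others. Fourier inversion gives the lemma. ∎

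THEOREM 2. *Let $\gamma=1$. There are positive constants $B,C,\alpha$ such that, for every sufficiently small $\varepsilon$, some cascade with drives bounded by $B$, with $K\le\varepsilon^{-C}$ and $n\le C\log(1/\varepsilon)$, requires*

$$L\ge(1/\varepsilon)^{\alpha\log(1/\varepsilon)} \tag{9}$$

*in every $\varepsilon$-equivalent two-layer network.*

*Proof.* Let $F'(z_0)=1$ and $\varphi(y)=F(z_0+y)-F(z_0)$. The nonconstant analytic function $F'$ has a maximum at $z_0$. Hence $\varphi$ is concave on some interval $[0,y^*]$ with $y^*\le1$, and there

$$y-C_0y^2\le\varphi(y)\le y-ay^q$$

for suitable positive constants $C_0,a,q$.

For small $\tau$ put $N=\lceil1/(a\tau^{2q})\rceil$ and $\theta=\min(\tau^2,1/(2C_0N))$. Let $\Phi$ be the $N$th iterate of $\varphi$. Then

$$\begin{aligned}0\le\Phi(y)&\le\tau^2&&\text{on }[0,y^*],\\ \Phi'(y)&\le\tau&&\text{on }[\tau,y^*],\\ \Phi(y)&\ge y/2&&\text{on }[0,\theta].\end{aligned} \tag{10}$$

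The first line holds because each iteration subtracts at least $a\tau^{2q}$ while the value exceeds $\tau^2$. The second follows from concavity, which gives $\Phi'(y)\le\Phi(y)/y$. For the third, each iteration subtracts at most $C_0\theta y$.

Take inputs $y_0,\xi_1,\eta_1,\dots,\xi_k,\eta_k$, and define

$$y_i=\Phi\big(F(\xi_i+y_{i-1})-\eta_i\big),\qquad g=y_k. \tag{11}$$

This is a cascade of $k(N+1)+1$ units. The first drive is $\xi_1+y_0$. For each $i$ there follow one drive $z_0-\eta_i$, then $N-1$ drives $z_0-F(z_0)$, and then one drive $\xi_{i+1}-F(z_0)$, where $\xi_{k+1}=0$. Let each input range over a fixed interval, large enough that the support of (7) is interior to the resulting box, and rescale the box to the unit cube. The drives are then bounded by a constant.

On the support of (7) we have $\eta_i=F(\xi_i)-e_i$ with $e_i\in\{0,\tau\}$. The argument of $\Phi$ in (11) therefore lies in $[e_i,\tau+\tau^2]\subset[0,y^*]$. Let $\kappa>0$ be the minimum of $F'$ on $J+[0,1]$. Fix all $\xi_i,e_i$, and consider the increase of $g$ when $y_0$ goes from $0$ to $\theta$.

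If all $e_i=0$, the increase is at least $\theta(\kappa/2)^k$ by the third line of (10). Otherwise it lies in $[0,\theta\tau]$, because one stage has slope at most $\tau$ and the others at most $1$. Consequently

$$\int g\,d\nu\ge\theta\big((\kappa/2)^k-2^k\tau\big). \tag{12}$$

Let $k$ be the largest integer with $(4/\kappa)^k\le1/(4\tau)$. The right-hand side of (12) is then at least $3\cdot2^k\theta\tau$, while $\|\nu\|\le2^{k+1}$. If $\varepsilon\le\theta\tau$, Lemmas 1 and 2 yield

$$L\ge\frac1{2\Delta(\nu)}\ge\tfrac12(C\tau^{1/2})^{-k}.$$

Finally, $\theta\tau\ge\tau^{C_1}$ for a constant $C_1$, and $k$ is of order $\log(1/\tau)$. The choice $\tau=\varepsilon^{1/C_1}$ gives (9). ∎

## V. REALIZATION OF BOOLEAN FORMULAS FOR GAIN GREATER THAN ONE

We first describe an ideal computation on one real variable $v$. A *program* is a sequence of instructions of the two kinds

$$S(a\xi):v\mapsto v+a\xi,\qquad U(b):v\mapsto\frac v{1+bv}. \tag{13}$$

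Here $a$ and $b$ are constants, $|b|\le1$, and $\xi$ is an input bit or the constant $1$. Under composition, parameters of the same kind add.

For a fixed input, a *partial map* is the composition of an initial segment of the program, with the last parameter multiplied by any number in $[0,1]$. The program is *$R$-bounded* if, for every Boolean input, every partial map $G$ has no pole in $[-1,1]$ and satisfies there

$$|G|\le R,\qquad1/R\le G'\le R. \tag{14}$$

In particular, every shift then has $|a|\le2R$.

LEMMA 3. *There is an absolute constant $M$ with the following property. Let $f$ be a formula of two-input NAND gates, of depth at most $d$, and let $|a|\le1$. Then some $10^{d+1}$-bounded program of at most $M^d$ instructions computes $v\mapsto v+af(x)$.*

*Proof.* For $\alpha=(\alpha_{-1},\alpha_0,\alpha_1)$, let $W(\alpha)$ consist of the nine instructions

$$U(j/100),\quad S(\alpha_j),\quad U(-j/100),\qquad j=-1,0,1.$$

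The map $W(0)$ is the identity, and the derivative of $W(\alpha)(v)$ with respect to $\alpha_j$ at $\alpha=0$ is $(1+jv/100)^2$. These three functions span the quadratic polynomials, which form the tangent space of the group of fractional linear maps at the identity.

By the inverse function theorem, for large integers $m$ there are $\alpha^\pm$, tending to $0$ as $m$ grows, such that

$$W(\alpha^\pm)(v)=(1+1/m)^{\pm1}v.$$

Fix $m$ so large that $|\alpha_j^\pm|\le1$ and all partial maps of $W(\alpha^\pm)$ satisfy $|G|\le10$ and $1/2\le G'\le2$ on $[-5,5]$. This is possible because the partial maps of $W(0)$ satisfy these inequalities strictly.

We proceed by induction on $d$. A variable needs one shift. For $f=1-f_1f_2$, consider the sequence

$$W(\alpha^-f_1),\quad S(-af_2),\quad W(\alpha^+f_1),\quad S(af_2), \tag{15}$$

executed from left to right. It sends $v$ to $v-af_1f_2/m$. Hence $m$ repetitions of (15), followed by $S(a)$, send $v$ to $v+af$.

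Starting from $[-1,1]$, each $W$ is entered with a value of modulus at most $3$ and a derivative in $[1/2,1]$. All partial maps of this outer sequence therefore satisfy $|G|\le10$ and $1/4\le G'\le2$.

It remains to replace each $S(a'f_i)$, where $|a'|\le1$, by a program. Take the program for $f_i$ with parameter $a'/10$. Multiply its shift parameters by $10$ and divide its $U$ parameters by $10$. This conjugates it by $v\mapsto10v$, so that it computes $S(a'f_i)$. On $[-10,10]$ its partial maps are bounded by $10^{d+1}$ and have derivatives in $[10^{-d},10^d]$. The whole program is thus $10^{d+1}$-bounded, and we may take $M=20m+1$. ∎

Now let $\gamma>1$. Choose $0<\mu<1<\lambda<\gamma$ so that $\mu$ and $\lambda$ are not critical values of $F'$. Let $p_+$ and $p_-$ be the smallest and largest solutions of $F'=\mu$. Define $r_+$ and $r_-$ in the same way from $F'=\lambda$. Then

$$\pm F''(p_\pm)>0,\qquad\pm F''(r_\pm)>0. \tag{16}$$

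We call these four points the *base points*, and put $\varphi_z(y)=F(z+y)-F(z)$. If one unit has weighted sum $z+y$ and the next has drive $z'-F(z)$, then the next weighted sum is $z'+\varphi_z(y)$.

We need arbitrarily small shifts, although the drives must come from a fixed finite set. They are obtained by contracting, applying one of two maps with equal slopes, and expanding again. Rescalings of this kind are known in the theory of nondiscrete groups of conformal germs (Nakai, 1994; Loray and Rebelo, 2003).

For a positive integer $t$ put $s=\mu^t$. Let $t'$ be the largest integer for which $\omega=\mu^{t+1}\lambda^{t'}\le1$. With exponents denoting iteration, define

$$\Gamma_\pm=\varphi_{r_+}^{\,t'}\circ\varphi_{p_\pm}\circ\varphi_{p_+}^{\,t}. \tag{17}$$

LEMMA 4. *For every sufficiently small $h>0$ there is $C$ such that, for all large $t$,*

$$1/C\le\Gamma_\pm'\le C,\quad|\Gamma_\pm''|\le C,\quad|\Gamma_+'-\Gamma_-'|\le Cs\qquad\text{on }[0,3h], \tag{18}$$

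$$s/C\le\Gamma_+-\Gamma_-\le Cs\qquad\text{on }[h,2h]. \tag{19}$$

*Proof.* Koenigs' theorem states that a holomorphic germ fixing $0$, whose derivative there has modulus different from $0$ and $1$, is conjugate to its linear part by a germ tangent to the identity (Milnor, 2006, Theorem 8.2). Let $A$ and $E$ be these germs, so that

$$A\circ\varphi_{p_+}=\mu A,\qquad E\circ\varphi_{r_+}=\lambda E.$$

They are real on the real axis. We have

$$E\circ\varphi_{p_\pm}\circ A^{-1}(w)=\mu w+\beta_\pm w^2+O(w^3),$$

where $\beta_+-\beta_-=(F''(p_+)-F''(p_-))/2>0$. Since $\lambda^{t'}=\omega/(\mu s)$, for small $h$ and large $t$ it follows that

$$\Gamma_\pm(y)=E^{-1}\Big(\omega A(y)+\frac\omega\mu\beta_\pm sA(y)^2+O(s^2)\Big), \tag{20}$$

uniformly on the complex disk $|y|\le6h$. The intermediate iterates remain in the domains of $A$ and $E$ because $\omega\le1$.

As $1/\lambda<\omega\le1$, Cauchy's estimates applied to (20) give (18). Subtracting the two cases of (20) gives (19), since $A$ does not vanish on $[h,2h]$. ∎

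Fix such an $h$, so small that neither $F''$ nor $F'-1$ vanishes within distance $5h$ of a base point. Let $\mathcal U$ be the finite set consisting of the numbers $z'-F(z)$, for base points $z,z'$, together with all multiples of $h$ in a large fixed interval. We take that interval large enough for the following purpose. Given $|w|\le\sup|F|+1$, some $u\in\mathcal U$ puts $w+u$ into any prescribed closed interval of length $h$ lying within $5h$ of a base point or of $0$.

THEOREM 3. *Let $\gamma>1$, and let $f$ be a NAND formula of depth $d\ge1$. There is a cascade of at most $2^{Cd}$ units with the following properties.*

(a) *Each drive depends on at most one input variable, and its values on Boolean inputs belong to the finite set $\mathcal U$, which depends only on $\sigma$ and $c$.*

(b) *For $x\in\{0,1\}^n$,*

$$g(x)\ge h\quad\text{if }f(x)=1,\qquad g(x)\le-h\quad\text{if }f(x)=0. \tag{21}$$

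(c) *Relation* (21) *remains true when an arbitrary error of modulus at most $2^{-Cd}$ is added to every weighted sum.*

*Proof.* Take the program of Lemma 3 with $a=1$, and put

$$R=10^{d+1},\qquad\rho=(C_2M^dR^4)^{-2}, \tag{22}$$

where $C_2$ is a large constant. We construct the cascade block by block. The signal $w=F(g_j)$ passed on to the next block is written as

$$w=\bar w+\rho Dv. \tag{23}$$

The reference value $\bar w$ and the scale $D>0$ do not depend on $x$ or on the errors. Initially $w=\bar w=0$, $D=1$, and $v=0$.

Let $I$ be the interval between the least and the greatest values of $F'$ within $5h$ of the base points. It contains $1$, and we keep $D\in I$ between blocks. Two kinds of block are used. In estimating their effect we assume $|v|\le2R$, and note that $\rho R$ is small.

*Blocks for $U$.* Prescribe a sign $\pm$. Take as target the point $p_\pm$ if $D>1$, and $r_\pm$ otherwise. Append one unit with a constant drive $u\in\mathcal U$ such that $\zeta=\bar w+u$ is within $h$ of the target. Replace $\bar w$ by $F(\zeta)$ and $D$ by $DF'(\zeta)$.

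The choice of target keeps $D$ in $I$. It also brings any $D$ in a fixed compact subset of $(0,\infty)$ into $I$ after a bounded number of such blocks. By Taylor's formula, the new value of $v$ is

$$v+\frac{\rho DF''(\zeta)}{2F'(\zeta)}v^2+O(\rho^2R^3)=U(b)(v)+O(\rho^2R^3). \tag{24}$$

Here $b$ does not depend on $x$, and $\rho/C\le|b|\le C\rho$. By (16), its sign is at our disposal.

*Blocks for $S$.* Choose $t$ with $\mu\rho^{3/2}<s\le\rho^{3/2}$. Append $t+1+t'=O(\log(1/\rho))$ units, whose base points are $p_+$ taken $t$ times, then $p_\pm$, and then $r_+$ taken $t'$ times. The first drive $u\in\mathcal U$ is chosen so that $\bar w+u=p_++\bar y$ with $\bar y\in[h,2h]$. Each later drive is $z'-F(z)$, for the consecutive base points $z,z'$. The outgoing signal is

$$F(r_+)+\Gamma_\pm(\bar y+\rho Dv).$$

Only two drives depend on the choice between $p_+$ and $p_-$. Let the bit $\xi$ make this choice, so that those two drives are affine functions of $\xi$ with values in $\mathcal U$. Denote the chosen map by $\Gamma^\xi$, where $(\Gamma^0,\Gamma^1)$ may be either $(\Gamma_-,\Gamma_+)$ or $(\Gamma_+,\Gamma_-)$.

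Replace $\bar w$ by $F(r_+)+\Gamma^0(\bar y)$ and $D$ by $D(\Gamma^0)'(\bar y)$. By (18), the new value of $v$ is

$$v+a\xi+O(\rho R^2),\qquad a=\frac{\Gamma^1(\bar y)-\Gamma^0(\bar y)}{\rho D(\Gamma^0)'(\bar y)}, \tag{25}$$

where $D$ is the old scale. By (19), $\rho^{1/2}/C\le|a|\le C\rho^{1/2}$, and the sign of $a$ is at our disposal. Complete the block by a bounded number of blocks of the first kind, to return $D$ to $I$. These move $v$ by $O(\rho R^2)$, so (25) still holds.

*Errors in the weighted sums.* A block has $O(\log(1/\rho))$ units, and $F$ has Lipschitz constant $\gamma$. Errors of size $\eta$ in its weighted sums therefore change the outgoing $v$ by at most $\eta\rho^{-C}$. Take $\eta=\rho^{C_3}$ with $C_3$ large. This change is then at most $\rho^2$, and (24) and (25) remain valid.

*Execution of the program.* For each instruction, append blocks of the corresponding kind and sign for as long as the sum of their parameters does not overshoot its parameter. Omit the remainder.

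An instruction $U(b)$ takes $O(1/\rho)$ blocks, and its omitted remainder causes an error $O(\rho R^2)$. An instruction $S(a\xi)$ takes $O(R\rho^{-1/2})$ blocks, and its remainder causes an error $O(\rho^{1/2})$. In either case the errors for one instruction sum to $O(R^3\rho^{1/2})$.

Fix $x$, and count each omitted remainder as an empty block. There are then partial maps $G_0=\mathrm{id},G_1,\dots,G_N$ of the program, with $G_N(v)=v+f(x)$, such that

$$v_j=G_j\circ G_{j-1}^{-1}(v_{j-1})+e_j. \tag{26}$$

Whenever $|v_{j-1}|\le R$, we have $|e_j|\le\bar e_j$, where the bounds $\bar e_j$ just obtained satisfy

$$R\sum_j\bar e_j\le CM^dR^4\rho^{1/2}\le\tfrac14$$

for large $C_2$. Since $G_j'\ge1/R$ on $[-1,1]$, induction in (26) shows that

$$v_j=G_j(q_j)\quad\text{for some }q_j\text{ with }|q_j|\le R\sum_{i\le j}\bar e_i. \tag{27}$$

In particular $|v_j|\le R$, as the next step of the induction requires. At the end, $|v_N-f(x)|\le1/4$.

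*Amplification.* Put $w^*=\bar w+\rho D/2$ and $\delta=\rho D/4$. We now have $w\ge w^*+\delta$ when $f(x)=1$, and $w\le w^*-\delta$ when $f(x)=0$.

Append a unit whose constant drive puts $\zeta=w^*+u$ within $h$ of $r_+$, and replace $w^*$ by $F(\zeta)$. The function $F$ is increasing, and its slope within $4h$ of $\zeta$ is at least a constant $\lambda_1>1$. As $\eta/\delta$ is small, the two inequalities hold again with $\delta$ replaced by $\min(\lambda_1^{1/2}\delta,4h)$.

After $O(\log(1/\rho))$ such units we have $\delta=4h$. A last unit with $|w^*+u|\le h$ gives (21). By (22), both the number of units and $1/\eta$ are at most $2^{Cd}$. ∎

A formula of size $m$ over AND, OR and NOT can be rewritten with depth $O(\log m)$ (Spira, 1971). Theorem 3 therefore realizes it with $m^{O(1)}$ units, and $O(\log m)$ bits of precision suffice. Read as a recurrence in time, the cascade is a single neuron with fixed weights and input alphabet $\mathcal U$. The formula enters only through the string supplied to this neuron, each letter of which is determined by at most one bit of $x$.

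COROLLARY 1. *Let $\gamma>1$. There is $\alpha>0$ such that, for arbitrarily large $K$, some cascade of $K$ units, with drives bounded by a constant, has the following properties.*

(a) *Every $(h/2)$-equivalent two-layer network has at least $2^{K^\alpha}$ units.*

(b) *Every cascade of TLUs with the same sign on Boolean inputs has at least $2^{K^\alpha}$ units.*

*Moreover, if all cascades of Theorem 3 have TLU networks of one fixed depth and polynomial size with the same sign on Boolean inputs, then nonuniform $\mathrm{TC}^0=\mathrm{NC}^1$.*

*Proof.* Apply Theorem 3 to $f(x,x')=x\cdot x'\bmod2$, where $x,x'\in\{0,1\}^m$ and $m$ is a multiple of $4$. Then $K=m^{O(1)}$. Replace the input values $0,1$ by $\eta',1-\eta'$, with $\eta'>0$ so small that (21) still holds.

On the points with $x\ne0$, let $\nu$ have mass $4^{-m}$ where $f=1$ and $-4^{-m}$ where $f=0$. Its total mass is zero, $\|\nu\|\ge1/2$, and $\int g\,d\nu\ge h\|\nu\|$. Orthogonality of the rows of the matrix $((-1)^{x\cdot x'})$ gives $|\nu(X\times X')|\le2^{-m/2}$ for all sets $X,X'$.

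Given a half-space, order the rows by their contribution to its linear form, and divide them into $2^{m/4}$ equal bands. In each band the half-space consists of a rectangle together with parts of some further columns. A column is split in at most one band, so these parts have total variation at most $2^{-m/4}$. Hence $\Delta(\nu)\le2\cdot2^{-m/4}$, and Lemma 1 gives $L\ge2^{m/4}/8$. This proves (a).

A cascade of $K'$ TLUs is a linear decision list of length at most $2K'$ (Takiyama, 1980, Lemmas 1 and 2). Every such list for $f$ has length $2^{\Omega(m)}$ (Turán and Vatan, 1997). This proves (b).

The last assertion follows from Theorem 3, since $\mathrm{NC}^1$ consists of the functions with formulas of logarithmic depth. ∎

Combining Theorems 1 and 2 with Corollary 1(a), we have the following.

COROLLARY 2. *Fix a sigmoid $\sigma$ and $c>0$. Then $\gamma<1$ if and only if, for every $B$, all cascades with drives bounded by $B$ have $\varepsilon$-equivalent two-layer networks of size polynomial in $K$, $n$ and $1/\varepsilon$.*

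## VI. CONCLUSIONS

For analytic sigmoids and bounded drives, unit gain is the exact boundary for uniform approximation of cascades by two-layer threshold networks of polynomial size. Above that boundary a cascade evaluates arbitrary formulas, and it can be exponentially shorter than any cascade of TLUs for the same function. The smooth unit thus has a serial power which its limit of infinite steepness lacks.

Two questions are left open. At unit gain we have excluded two layers, but not a larger fixed number of layers. Above unit gain, rounding the signal turns a cascade that reads one bit per unit, and tolerates inverse-polynomial noise, into a branching program of polynomial width. The power of such cascades of polynomial length therefore lies between nonuniform $\mathrm{NC}^1$ and nonuniform logarithmic space, and we have not determined it exactly.
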